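\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\brank}{\underline{rank}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\nn}{\mathbf{n}}

\title{When is weight sharing well posed?---a classification of selection tables for tensor train representations of dynamical laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor train methods for learning dynamical laws let the components of a law share tensor cores, following a selection table.
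We determine which tables preserve the two basic properties of tensor trains: the existence of best approximations and the uniqueness of minimal ranks.
Best approximations exist for all ranks if and only if the rows of the table are the paths of a layered graph, in which case weight sharing is a form of block-sparsity.
For every other table, the ratio of rank to border rank has supremum at least two.
Minimal ranks are unique if and only if any two rows that share a core can be spliced at that core in at least one of the two possible ways.
For every fixed table violating this condition, deciding the rank is complete for the existential theory of the reals, and estimating the optimal approximation error within any factor is NP-hard.
Two tables proposed for one-dimensional systems, which differ by a single activation type, lie at opposite ends of this classification.
For one of them, a harmonic chain with exponentially decaying couplings already has no best approximation of rank two.
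\end{abstract}

\section{Introduction}

A dynamical law can be learned from data by regression over a dictionary of functions \cite{sindy}.
For systems with many modes the coefficients have to be compressed, and \emph{tensor trains} (TT) are a well-established way of doing so \cite{mandy}.
Much of their appeal rests on two facts \cite{oseledets,hrs}.
The TTs of bounded rank form a closed set, so best approximations exist.
Moreover, every tensor has a unique minimal vector of TT ranks, which can be found by linear algebra.
Both facts extend to block-sparse TTs \cite{bgp}.

A law with $d$ components needs $d$ TTs, many of whose cores describe the same physics.
Goe{\ss}mann et al.~\cite{goessmann} therefore assigned each mode a few \emph{activation types}, with one core per type.
Fuksa, G\"otte, Roth and Eisert \cite{fuksa} formulated this \emph{weight sharing} for an arbitrary \emph{selection table}, combined it with block-sparsity, and gave an optimization algorithm that takes the table as an input.
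This raises the question we study here: \emph{for which selection tables do the two facts remain true?}

Closedness is known to fail for the canonical polyadic format \cite{desilva}, for networks with loops \cite{lqy} and for translation-invariant periodic matrix product states \cite{blf}.
Loops can also destroy the uniqueness of minimal ranks \cite{yelim}.
These results do not decide the question, since each component of a law is a loop-free network that uses no core twice.
Closedness has also been studied as a function of the support pattern of a sparse neural network \cite{lrg}.
Nearest to our result on ranks is the work of Epperly, Govindarajan and Chandrasekaran \cite{egc}.
They show that one missing corner of a block-triangular array can be filled so as to minimize several overlapping ranks at once, and they ask for which other patterns this is possible.
We give an exact answer for the patterns that come from weight sharing.

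We obtain three results.
(1) We characterize the tables for which best approximations always exist.
(2) We characterize the strictly larger class of tables with unique minimal ranks, and prove that computing ranks is intractable for every table outside it.
(3) We show that the table used for one-dimensional systems in ref.~\cite{fuksa} has both properties, whereas that of ref.~\cite{goessmann} has neither.

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:classes} introduces the classes of tables.
Best approximations are treated in Section~\ref{sec:closed} and minimal ranks in Section~\ref{sec:ranks}.
Section~\ref{sec:chains} applies the results to one-dimensional systems, and Section~\ref{sec:conclusions} concludes.
The proofs are in the appendices.

\section{Setup}\label{sec:setup}

Write $[N]=\{1,\dots,N\}$.
We fix $d\ge2$ modes and a dictionary of linearly independent real functions $\Psi_1,\dots,\Psi_p$, and let $\mathcal A$ be the span of the products $\Psi_{i_1}(x_1)\cdots\Psi_{i_d}(x_d)$.

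A \emph{selection table} $S$ has one row for each component of the law and one column for each mode.
Its entries are called \emph{types}, and types in different columns are regarded as different symbols.
We allow any number of rows.
Equal rows would force equal components, so we take the rows to be distinct and identify $S$ with its set of rows, which are words $w=w_1\cdots w_d$.
If $w=uv$, we call $u$ a \emph{prefix} and $v$ a \emph{suffix}.
A \emph{law} is a family $f=(f_w)_{w\in S}$ of elements of $\mathcal A$.
Its norm $\|f\|$ is the Euclidean norm of its coefficients, which is the $L^2$ norm for an orthonormal dictionary.

Let $\rr=(r_1,\dots,r_{d-1})$ and $r_0=r_d=1$.
To each type $a$ of mode $\ell$ we assign a core $C^{(a)}(x_\ell)=\sum_iC^{(a)}_i\Psi_i(x_\ell)$ with $C^{(a)}_i\in\R^{r_{\ell-1}\times r_\ell}$.
The ansatz class $\T_\rr(S)$ consists of the laws
\begin{equation}\label{eq:ansatz}
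f_w(x)=C^{(w_1)}(x_1)\,C^{(w_2)}(x_2)\cdots C^{(w_d)}(x_d),\qquad w\in S.
\end{equation}
We write $\T_r(S)$ when $r_1=\dots=r_{d-1}=r$.
The classes grow with $\rr$, since cores can be padded with zeros.
Taking the direct sum of one TT per row shows that every law lies in $\T_r(S)$ for $r=|S|p^d$.

\begin{definition}[Ranks of a law]
The \emph{rank} $\rank_S(f)$ is the least $r$ with $f\in\T_r(S)$.
The \emph{border rank} $\brank_S(f)$ is the least $r$ such that $f$ is in the closure of $\T_r(S)$.
A \emph{minimal rank vector} of $f$ is a componentwise minimal $\rr$ with $f\in\T_\rr(S)$.
\end{definition}

Every law has a best approximation in $\T_\rr(S)$ exactly when this set is closed.
If $f$ is in the closure but not in the set, the error can be made arbitrarily small, but only with cores that diverge in every gauge.

The position between modes $\ell$ and $\ell+1$ is called \emph{bond} $\ell$.
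The usual matrix unfolding at a bond is now only partly specified.

\begin{definition}[Partial unfolding]
The partial matrix $H_\ell(f)$ has rows $(u,\mathbf i)$, with $u$ a prefix of length $\ell$ and $\mathbf i\in[p]^\ell$, and columns $(v,\mathbf j)$, with $v$ a suffix of length $d-\ell$ and $\mathbf j\in[p]^{d-\ell}$.
If $uv\in S$, its entry is the coefficient of $f_{uv}$ with index $(\mathbf i,\mathbf j)$.
Otherwise the entry is unspecified.
We write $\rho_\ell(f)$ for the least rank of a completion of $H_\ell(f)$.
\end{definition}

Cutting eq.~\eqref{eq:ansatz} at bond $\ell$ gives a completion, so
\begin{equation}\label{eq:necessary}
f\in\T_\rr(S)\quad\Longrightarrow\quad\rho_\ell(f)\le r_\ell\ \text{ for all }\ell.
\end{equation}

\section{Three classes of selection tables}\label{sec:classes}

\begin{definition}[Graded tables]\label{def:graded}
A table is \emph{graded} if its types are the edges of a directed multigraph with the following properties.
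The vertices form layers $V_0,\dots,V_d$ with $|V_0|=|V_d|=1$.
A type $a$ of mode $\ell$ leads from a vertex $a^-\in V_{\ell-1}$ to a vertex $a^+\in V_\ell$.
The rows are exactly the paths from $V_0$ to $V_d$.
\end{definition}

For a graded table, weight sharing is an instance of block-sparsity.
Number the vertices by distinct positive integers and give $a$ the degree $2^{a^+}-2^{a^-}$, shifted by a constant to make all degrees non-negative.
Up to a constant, the total degree of a word $w$ is $\sum_{\ell<d}(2^{w_\ell^+}-2^{w_{\ell+1}^-})$, and this sum vanishes exactly for paths.
A law is thus a single tensor of fixed total degree with physical indices $(a,i)$, and the shared cores are the blocks of its block-sparse TT representation.

\begin{definition}[Nested and crossed tables]
A \emph{crossing} is a pair of rows $ucv$ and $u'cv'$ that share a type $c$, such that neither $ucv'$ nor $u'cv$ is a row.
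A table is \emph{crossed} if it has a crossing and \emph{nested} otherwise.
\end{definition}

Graded tables are nested, because two paths through a common edge can be spliced in both ways.
Call three rows $uv$, $u'v$, $u'v'$ a \emph{corner} if $uv'$ is not a row.
By Lemma~\ref{lem:corner} below, a table is graded if and only if it has neither a crossing nor a corner.
The class of a table can therefore be found in polynomial time.

\paragraph*{Example 1: Small tables.}
The table $\{11,12,21,22\}$ is graded.
The table $\{11,21,22\}$ is nested but not graded.
The table $\{111,212\}$, which describes two functions sharing their middle core, is crossed.

\section{Existence of best approximations}\label{sec:closed}

Let $S$ be graded and let $z\in V_\ell$ be an \emph{inner} vertex, meaning that $0<\ell<d$.
The prefixes ending in $z$ and the suffixes starting in $z$ select a fully specified submatrix $H_z(f)$ of $H_\ell(f)$.
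It is natural to give each inner vertex its own dimension $n_z$, with dimension one at the two ends, so that $C^{(a)}$ has size $n_{a^-}\times n_{a^+}$.
Denote the resulting class by $\T_\nn(S)$.

The first theorem carries the standard theory \cite{nisan,oseledets,hrs,bgp} over to graded tables.
Its proof is the usual sweep of singular value decompositions, performed vertex by vertex.

\begin{theorem}[Canonical form]\label{thm:canonical}
Let $S$ be graded and let $f$ be a law.
\begin{enumerate}
\item We have $f\in\T_\nn(S)$ if and only if $\rank H_z(f)\le n_z$ for all inner $z$. In particular, $\T_\nn(S)$ is closed.
\item If $n_z=\rank H_z(f)$ for all inner $z$, the cores are unique up to $C^{(a)}\mapsto G_{a^-}^{-1}C^{(a)}G_{a^+}$, with one invertible matrix $G_z$ per inner vertex and $G_z=1$ at the ends. They can be chosen with $\sum_{a:\,a^+=z}\sum_i(C^{(a)}_i)^{\top}C^{(a)}_i=\id$ for all inner $z$.
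\item For any $\nn$, one singular value decomposition per inner vertex yields $\tilde f\in\T_\nn(S)$ with
\begin{equation}\label{eq:quasi}
\|f-\tilde f\|^2\le\sum_z\sum_{k>n_z}\sigma_k(H_z(f))^2\le(d-1)\min_{g\in\T_\nn(S)}\|f-g\|^2,
\end{equation}
where $\sigma_k$ denotes the $k$-th largest singular value.
\end{enumerate}
\end{theorem}

A bound $\lambda$ on the total degree can be imposed as well, for any degree map $\deg:[p]\to\mathbb N_0$.
In the block-sparse format used in the experiments of ref.~\cite{fuksa}, each virtual index is split into blocks $j=0,\dots,\lambda$ of prescribed sizes, which record the degree accumulated so far.
The matrix $C_i^{(a)}$ connects block $j$ only to block $j+\deg(i)$.

\begin{corollary}[Block-sparse cores]\label{cor:block}
For a graded table, the laws with block-sparse shared cores form a closed set, for every degree map, degree bound and choice of block sizes.
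\end{corollary}

Both statements are proved in Appendix~\ref{app:canonical}.
Our first main result is that no other table gives closed classes for all ranks.

\begin{theorem}[Classification of well-posed tables]\label{thm:closed}
For a selection table $S$, the following are equivalent.
\begin{enumerate}
\item $S$ is graded.
\item $\T_\rr(S)$ is closed for all $p$ and all $\rr$.
\item $\T_2(S)$ is closed for $p=2$.
\item There is a constant $\kappa<2$ such that $\rank_S(f)\le\kappa\brank_S(f)$ for all $p$ and all laws $f$.
\end{enumerate}
If $S$ is not graded, then $\T_r(S)$ is not closed whenever $2\le r\le p$, and for every $r\ge3$ and $p\ge r^2$ there is a law of border rank at most $r$ and rank at least $2r-2$.
\end{theorem}

The proof is in Appendix~\ref{app:closed}.
By statement 4, a small increase of the rank is in general not enough to capture the missing limits.
The restriction $r\ge2$ is needed.
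For the table $\{111,212\}$ and $r=1$, normalizing the first two cores of each row bounds the third, so $\T_1(S)$ is closed.

\section{Minimal ranks and their complexity}\label{sec:ranks}

The numbers $\rho_\ell(f)$ come from separate completion problems, whose solutions need not agree with each other.
The second main result says exactly when one set of cores nevertheless attains all of them.

\begin{theorem}[Classification of tables with unique ranks]\label{thm:ranks}
Let $S$ be a selection table.
\begin{enumerate}
\item If $S$ is nested, then $f\in\T_\rr(S)$ if and only if $\rho_\ell(f)\le r_\ell$ for all $\ell$. Hence every law has exactly one minimal rank vector.
\item If $S$ is crossed, then for every $n\ge1$ and $p\ge2n^2$ there is a law with at least $n+1$ minimal rank vectors.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:ranks} for the proof.
For nested tables, finding the rank thus reduces to one matrix completion problem per bond.
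Such problems have explicit solutions for block-triangular patterns \cite{woerdeman}.
For graded tables, Theorem~\ref{thm:canonical} shows that Gaussian elimination suffices.

Crossed tables are intractable.
Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals.
It contains NP.

\begin{theorem}[Hardness]\label{thm:hard}
Fix any crossed table $S$.
Given integers $p$ and $r$ and the full list of rational coefficients of a law $f$,
\begin{enumerate}
\item deciding whether $\rank_S(f)\le r$ is $\exists\R$-complete, and
\item deciding whether $\brank_S(f)\le r$ is $\exists\R$-hard.
\end{enumerate}
In particular, estimating $\inf_{g\in\T_r(S)}\|f-g\|$ within any multiplicative factor is NP-hard.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.
The number of modes is fixed and the law is known completely, so the difficulty is caused by the sharing alone.
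Two functions of three variables with one common core are enough.
For graded tables, in contrast, eq.~\eqref{eq:quasi} determines the optimal error within a factor $\sqrt{d-1}$.

\section{One-dimensional interacting systems}\label{sec:chains}

For a chain with interaction length $L\ge0$, ref.~\cite{fuksa} uses the $d\times d$ table
\begin{equation}
S^L_{kj}=\begin{cases}1&j<k-L,\\ j-k+L+2&|j-k|\le L,\\ 2L+3&j>k+L.\end{cases}
\end{equation}
We call the modes with $|j-k|\le L$ the \emph{window} of row $k$.
The table of ref.~\cite[Sec.~III-C and Theorem~5]{goessmann} has a single type for all modes outside the window.
It arises from $S^L$ by merging the types $1$ and $2L+3$, and we denote it by $\bar S^L$.

\begin{theorem}[The two tables for a chain]\label{thm:chains}
The table $S^L$ is graded.
The minimal rank of a law at bond $\ell$ is the largest of
\begin{enumerate}
\item the dimension of the span of all $f_k(\,\cdot\,,y)$, where $k>\ell+L$ and $y$ runs over the values of the last $d-\ell$ modes,
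\item the dimension of the span of all $f_k(y,\,\cdot\,)$, where $k\le\ell-L$ and $y$ runs over the values of the first $\ell$ modes, and
\item the separation ranks across bond $\ell$ of the individual $f_k$ with $\ell-L<k\le\ell+L$.
\end{enumerate}
For $d\ge2L+3$ the table $\bar S^L$ is crossed, and
\begin{equation}\label{eq:compare}
\rank_{S^L}(f)\le\brank_{\bar S^L}(f)\le\rank_{\bar S^L}(f)\le2\rank_{S^L}(f).
\end{equation}
\end{theorem}

In particular, the constant $2$ in Theorem~\ref{thm:closed} is optimal.
The laws used to prove that theorem are built for the purpose, and their dictionary grows with the rank.
For $\bar S^L$, the same failure occurs in a linear physical system, at every rank from two upwards.

\paragraph*{Example 2: Harmonic chain with decaying couplings.}
Take $\gamma_1,\dots,\gamma_q>0$ and distinct $\theta_1,\dots,\theta_q\in(0,1)$, and let
\begin{equation}\label{eq:harmonic}
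f_k(x)=\sum_{j\ne k}J(|k-j|)\,(x_j-x_k),\qquad J(n)=\sum_{s=1}^q\gamma_s\theta_s^n .
\end{equation}
Any dictionary containing $1$ and $x$ may be used.

\begin{theorem}[A chain without a best approximation]\label{thm:harmonic}
For $q\ge1$ and $d\ge2(q+L+1)$, the law \eqref{eq:harmonic} satisfies
\[
\rank_{S^L}(f)=\brank_{\bar S^L}(f)=q+1<\rank_{\bar S^L}(f).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:chains}.
Ref.~\cite{fuksa} reports numerical instabilities of the earlier method and attributes them to mismatched gauges.
Our results show that the two ansatz classes also differ in a way that no choice of gauge can remove.
We do not claim that this difference accounts for the observed instabilities.

\section{Conclusions}\label{sec:conclusions}

Selection tables fall into three classes.
Graded tables give closed ansatz classes, with a canonical form and quasi-optimal rounding.
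The remaining nested tables lose closedness but keep unique minimal ranks.
Crossed tables lose both, and their ranks are hard to compute.
When a table is designed for a new geometry, it can be checked for crossings and corners before any data are fitted.

Our negative results concern unrestricted cores, and a particular degree map could restore closedness for some tables that are not graded.
The existence statements concern losses given by a norm on the space of laws.
A loss built from few samples may lack a minimizer even for ordinary TTs.
For a fixed table that is nested but not graded, we have reduced the rank problem to matrix completion with a fixed block pattern, but we have not classified the complexity of those completion problems.

\appendix

\section{Proof of Theorem \ref{thm:canonical} and Corollary \ref{cor:block}}\label{app:canonical}

Theorem~\ref{thm:canonical} describes the representations of a law for a graded table.
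We first \emph{absorb the dictionary}.
Replace each type $a$ by $p$ types $(a,i)$, and each row by the $p^d$ corresponding rows.
This keeps graded tables graded, with the same vertices, and nested tables nested, and it does not change the unfoldings.
Afterwards each $f_w$ is a number and each core is a constant matrix.

For a vertex $z$, let $\Lambda_z$ be the matrix whose rows are the products of cores along the paths from $V_0$ to $z$.
At the initial vertex, $\Lambda_z=1$.
The rows of $\Lambda_{a^+}$ that belong to paths ending in $a$ form the matrix $\Lambda_{a^-}C^{(a)}$.

\emph{The sweep.}
We construct the cores from left to right so that $\Lambda_z$ has orthonormal columns for all inner $z$.
The matrices $H_z(f)$ with $z\in V_\ell$ partition the coefficients of $f$.
Hence $H_z\mapsto\Lambda_z\Lambda_z^\top H_z$ defines an orthogonal projection $\Pi_\ell$ on the space of laws.
Put $\Pi_0=\id$.

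Suppose that layer $\ell-1$ has been treated, with $\ell<d$, and let $z\in V_\ell$.
Then
\begin{equation}\label{eq:proj}
H_z(\Pi_{\ell-1}f)=\Big(\bigoplus_{a:\,a^+=z}\Lambda_{a^-}\Lambda_{a^-}^\top\Big)H_z(f).
\end{equation}
Let $\Lambda_z$ consist of the $n_z$ leading left singular vectors of this matrix, omitting those with singular value zero.
By eq.~\eqref{eq:proj}, the part of $\Lambda_z$ belonging to $a$ has the form $\Lambda_{a^-}C^{(a)}$.
This defines $C^{(a)}$, and
\[
\sum_{a:\,a^+=z}(C^{(a)})^\top C^{(a)}=\Lambda_z^\top\Lambda_z=\id .
\]
It also shows that the range of $\Pi_\ell$ lies in that of $\Pi_{\ell-1}$.
For a type $a$ of mode $d$, put $C^{(a)}=\Lambda_{a^-}^\top(f_{ua})_u$.
After padding with zeros, the cores represent $\tilde f=\Pi_{d-1}f\in\T_\nn(S)$.

The differences $\Pi_{\ell-1}f-\Pi_\ell f$ are mutually orthogonal.
The squared norm of each is the sum of the squared singular values discarded in layer $\ell$.
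The projection in eq.~\eqref{eq:proj} does not increase singular values, which gives the first inequality in eq.~\eqref{eq:quasi}.
In particular, the rank conditions in statement 1 are sufficient.

They are also necessary, since any representation gives a factorization $H_z(f)=\Lambda_zR_z$ with inner dimension $n_z$.
By the Eckart--Young theorem, each of the $d-1$ inner layers therefore contributes at most $\|f-g\|^2$ to the middle term of eq.~\eqref{eq:quasi}, for any $g\in\T_\nn(S)$.
This proves statements 1 and 3.

\emph{Uniqueness.}
If $n_z=\rank H_z(f)$, the factorization $H_z(f)=\Lambda_zR_z$ has full rank.
Two representations thus satisfy $\Lambda'_z=\Lambda_zG_z$ with $G_z$ invertible, and this holds with $G_z=1$ at the two ends.
Comparing the rows that belong to $a$ gives
\[
\Lambda_{a^-}G_{a^-}C'^{(a)}=\Lambda_{a^-}C^{(a)}G_{a^+}.
\]
We may cancel $\Lambda_{a^-}$, which has full column rank.
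The sweep supplies the orthogonal cores, so statement 2 follows.

\emph{Block-sparse cores.}
In this format, coefficients of total degree above $\lambda$ vanish, and every other coefficient is a single product of blocks.
Form the graph with vertices $(z,j)$ and with an edge $(a,i,j)$ from $(a^-,j)$ to $(a^+,j+\deg(i))$ whenever $j+\deg(i)\le\lambda$.
Keep only $j=0$ in the first layer, merge the last layer into one vertex, and delete everything that is not on a path between the two ends.
The paths index the coefficients of degree at most $\lambda$, and the edges index the blocks.
So the block-sparse class is a class $\T_\nn$ of a graded table, and it is closed. \hfill$\square$

\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}

Theorem~\ref{thm:closed} states that every table which is not graded has laws whose rank exceeds their border rank.
We show that such a table contains a corner or a crossing, and then construct laws supported on these few rows.
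Only coefficients matter, so in Appendices~\ref{app:closed}--\ref{app:hard} we may assume $\Psi_1=1$.
For $n\le p$ we write $\psi=(\Psi_1,\dots,\Psi_n)^\top$, and $E_{ij}$ denotes a matrix unit.

\begin{lemma}[Forbidden patterns]\label{lem:corner}
A table is graded if and only if it has no crossing and no corner.
\end{lemma}

\begin{proof}
In a graded table, $uv$ is a row exactly when $u$ ends at the vertex where $v$ starts.
This excludes both patterns.

Conversely, assume that neither occurs.
Consider the bipartite graph that joins a prefix $u$ of length $\ell$ to a suffix $v$ when $uv\in S$.
Since there is no corner, the ends of every walk of length three are adjacent.
Every connected component is therefore complete bipartite.
Let $V_\ell$ be the set of components, so that $|V_0|=|V_d|=1$.

For a type $c$, choose a row $ucv$, and let $c^-$ be the component of $u$ and $c^+$ that of $v$.
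If $u'cv'$ is another such row, we may assume that $ucv'\in S$, since there is no crossing.
Then $u,u'$ have the common neighbour $cv'$, and $v,v'$ have the common neighbour $uc$.
So $c^-$ and $c^+$ are well defined, and every row is a path.

Finally, every path $y$ starting in $V_0$ is a prefix and belongs to the component at which it ends.
This holds for the empty path.
Suppose that it holds for $y$ and that $y$ ends at $c^-$, and choose a row $ucv$.
The suffix $cv$ lies in the complete bipartite component $c^-$, so $ycv\in S$.
Hence $yc$ is a prefix in the component of $v$, which is $c^+$.
In particular, all paths of length $d$ are rows.
\end{proof}

\begin{lemma}[Selecting two prefixes]\label{lem:select}
Let $u\ne u'$ be prefixes of length $\ell$, and let $g(x_\ell)$ and $g'(x_\ell)$ be row vectors of equal length with entries in the span of the dictionary.
There are cores for the first $\ell$ modes, with $r_1=\dots=r_{\ell-1}=2$, whose product is $g$ along $u$, is $g'$ along $u'$, and vanishes along all other prefixes.
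The mirror statement holds for suffixes.
\end{lemma}

\begin{proof}
Give the type $a$ of mode $j$ the core $\diag(\delta_{a,u_j},\delta_{a,u'_j})$.
Multiply the cores of mode $1$ on the left by $(1,1)$, and those of mode $\ell$ on the right by the matrix with rows $g$ and $g'$.
\end{proof}

\emph{Tables with a corner.}
Here we adapt a familiar example from matrix completion \cite{gg}.
Let $uv,u'v,u'v'$ be a corner with $u$ of length $\ell$, and let $2\le n\le p$.
By Lemma~\ref{lem:select}, we can make the products along $u,u',v,v'$ equal to
\[
\varepsilon^{-1}\psi(x_\ell)^\top,\qquad\psi(x_\ell)^\top,\qquad\varepsilon\psi(x_{\ell+1}),\qquad\psi(x_{\ell+1}),
\]
respectively, and all other products at this bond zero.
Since $uv'$ is not a row, these laws in $\T_n(S)$ converge as $\varepsilon\to0$.
The partial unfolding of the limit contains
\[
\begin{pmatrix}\id_n&*\\0&\id_n\end{pmatrix},
\]
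so by eq.~\eqref{eq:necessary} the limit has rank at least $2n$.

\emph{Tables with a crossing.}
Fix a crossing $ucv$, $u'cv'$ with $c$ at mode $\ell$.
Then $u\ne u'$ and $v\ne v'$, so $1<\ell<d$.
For $n\times n$ matrices $P,Q$ with entries in the span of the dictionary, let $f^{P,Q}$ be the law with
\[
f_{ucv}=\psi(x_{\ell-1})^\top P(x_\ell)\,\psi(x_{\ell+1}),\qquad
f_{u'cv'}=\psi(x_{\ell-1})^\top Q(x_\ell)\,\psi(x_{\ell+1})
\]
and all other components zero.
For an arbitrary law $f$, let $(P_f)_{ij}(x_\ell)$, for $i,j\in[n]$, be the coefficient in $f_{ucv}$ of the product that has $\Psi_i$ at mode $\ell-1$, $\Psi_j$ at mode $\ell+1$, and $\Psi_1$ at all modes outside $\{\ell-1,\ell,\ell+1\}$.
Define $Q_f$ in the same way from $f_{u'cv'}$.

A matrix of functions is \emph{concise} if no non-zero constant vector annihilates it from the left or from the right.
We say that $P$ and $Q$ \emph{overlap in size $(s,t)$} if
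\begin{equation}\label{eq:overlap}
APB=A'QB'
\end{equation}
for some $A,A'\in\R^{s\times n}$ of rank $s$ and $B,B'\in\R^{n\times t}$ of rank $t$.

\begin{lemma}[Sharing one core]\label{lem:overlap}
Let $P$ and $Q$ be concise.
If $f\in\T_\rr(S)$ has $P_f=P$ and $Q_f=Q$, then $r_{\ell-1},r_\ell\ge n$.
For $r_{\ell-1}=2n-s$ and $r_\ell=2n-t$ with $0\le s,t\le n$, the following hold.
\begin{enumerate}
\item If such an $f$ exists, then $P$ and $Q$ overlap in size $(s,t)$.
\item If they overlap in size $(s,t)$ and all other entries of $\rr$ are at least $2$, then $f^{P,Q}\in\T_\rr(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the core of $c$.
Taking coefficients in the products along $u,v,u',v'$ gives constant matrices with $GYK=P$ and $G'YK'=Q$.
By conciseness, all four have rank $n$, so $r_{\ell-1},r_\ell\ge n$.
The row spaces of $G$ and $G'$ in $\R^{2n-s}$ meet in dimension at least $s$.
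Hence $AG=A'G'$ for some $A,A'\in\R^{s\times n}$ of rank $s$.
Likewise $KB=K'B'$ for some $B,B'\in\R^{n\times t}$ of rank $t$, and eq.~\eqref{eq:overlap} follows.

For the converse, complete $A,B,A',B'$ to invertible matrices.
We can do so in such a way that the lower right $s\times t$ block of the transformed $P$ equals the upper left $s\times t$ block of the transformed $Q$.
Place the two transformed matrices in the upper left and lower right of a $(2n-s)\times(2n-t)$ matrix $Y$, so that they share this block, and fill the rest with zeros.
Then $P=GYK$ and $Q=G'YK'$ for suitable constant matrices.

Give $c$ the core $Y$ and all other types of mode $\ell$ the core zero.
Use Lemma~\ref{lem:select} to obtain the products $\psi^\top G$, $\psi^\top G'$, $K\psi$, $K'\psi$ along $u,u',v,v'$.
Only four words can have a non-zero product, and two of them, $ucv'$ and $u'cv$, are not rows.
So these cores represent $f^{P,Q}$.
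\end{proof}

Let $n\ge2$ and let $P$ be concise.
Suppose that $Q=\lim_{\varepsilon\to0}G_\varepsilon PK_\varepsilon$ with $G_\varepsilon,K_\varepsilon$ invertible, which is a partial degeneration in the sense of ref.~\cite{cgls}.
Since $P$ and $G_\varepsilon PK_\varepsilon$ overlap in size $(n,n)$, the lemma gives $\brank_S(f^{P,Q})\le n$.
We use two such pairs.
In both, $P$ and $Q$ are concise.

First take $P=\id+\Psi_2E_{12}$ and $Q=\id$, with $G_\varepsilon=K_\varepsilon^{-1}=\diag(\varepsilon,1,\dots,1)$.
An overlap of size $(n,n)$ would give $AE_{12}B=0$ with $A,B$ invertible, which is impossible.
Hence $\T_n(S)$ is not closed for $2\le n\le p$.

Next let $n\ge3$ and $p\ge n^2$.
Let $P_{11}=0$, and let the other entries of $P$ be distinct dictionary functions.
With $G_\varepsilon=\diag(\varepsilon^{-1},1,\dots,1)$ and $K_\varepsilon=\diag(1,\varepsilon,\dots,\varepsilon)$, the limit is $Q=e_1g+he_1^\top$, where $g$ is the first row and $h$ the first column of $P$.

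Suppose that $P$ and $Q$ overlap in size $(3,3)$.
The entries of $A'QB'$ lie in the span of the six entries of $gB'$ and $A'h$.
On the other hand, for $X\in\R^{3\times3}$ the function $\sum_{ij}X_{ij}(APB)_{ij}$ vanishes only if $A^\top XB^\top$ is a multiple of $E_{11}$.
The map $X\mapsto A^\top XB^\top$ is injective, so the entries of $APB$ span a space of dimension at least eight.
This contradiction shows that $\rank_S(f^{P,Q})\ge2n-2$.

\emph{Conclusion.}
By Lemma~\ref{lem:corner}, these constructions prove the last sentence of the theorem.
Hence each of statements 3 and 4 implies statement 1.
Statement 1 implies statement 2 by Theorem~\ref{thm:canonical}, and statement 2 implies statements 3 and 4, the latter with $\kappa=1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ranks}}\label{app:ranks}

Theorem~\ref{thm:ranks} says that the bounds \eqref{eq:necessary} can always be attained together precisely when the table is nested.

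\emph{Nested tables.}
Absorb the dictionary as in Appendix~\ref{app:canonical}, and assume $\rho_\ell(f)\le r_\ell$ for all $\ell$.
At each bond, factorize a completion of minimal rank.
This gives row vectors $\xi_u$ and column vectors $\eta_v$ of length $r_\ell$ with
\[
f_{uv}=\xi_u\eta_v\qquad\text{for all }uv\in S\text{ with $u$ of length $\ell$}.
\]
At the two ends, put $\xi_\emptyset=\eta_\emptyset=1$ and $\xi_w=\eta_w=f_w$.
No relation between the factorizations at different bonds is assumed.

We construct cores from left to right such that the product $\Lambda_u$ along each prefix $u$ satisfies
\begin{equation}\label{eq:invariant}
\Lambda_u\eta_v=f_{uv}\qquad\text{whenever }uv\in S.
\end{equation}
This holds for the empty prefix, with $\Lambda_\emptyset=1$.
Assume it for prefixes of length $\ell-1$, and let $c$ be a type of mode $\ell$.
For each $u$ such that $uc$ is a prefix, put $F(u)=\{v:ucv\in S\}$.
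These sets are totally ordered by inclusion, because $v\in F(u)\setminus F(u')$ and $v'\in F(u')\setminus F(u)$ would form a crossing.

List these prefixes in order of decreasing $F(u)$, and keep $u$ if $\Lambda_u$ is not in the span of the vectors listed before it.
The kept vectors are linearly independent.
So there is a matrix $C^{(c)}$ with $\Lambda_uC^{(c)}=\xi_{uc}$ for every kept $u$.
Any $u$ in the list satisfies $\Lambda_u=\sum_k\mu_k\Lambda_{u_k}$, where the $u_k$ are kept and $F(u_k)\supseteq F(u)$.
For $v\in F(u)$, all the words $u_kcv$ are thus rows, and
\[
\Lambda_uC^{(c)}\eta_v=\sum_k\mu_k\,\xi_{u_kc}\,\eta_v=\sum_k\mu_kf_{u_kcv}=\sum_k\mu_k\Lambda_{u_k}\eta_{cv}=\Lambda_u\eta_{cv}=f_{ucv}.
\]
This is eq.~\eqref{eq:invariant} for the prefix $uc$.
For $\ell=d$ it says that the cores represent $f$.

\emph{Crossed tables.}
Fix a crossing as in Appendix~\ref{app:closed}.
Let $Z$ be an $n\times n$ matrix whose entries are $\Psi_1,\dots,\Psi_{n^2}$.
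For a list $N$ of matrices $N_1,\dots,N_m\in\R^{n\times n}$ and $p\ge n^2+m$, put
\begin{equation}\label{eq:gadget}
f^N=f^{P,Q},\qquad P=Z,\qquad Q=Z+\sum_{k=1}^m\Psi_{n^2+k}N_k.
\end{equation}
Both matrices are concise.
They overlap in size $(s,t)$ if and only if
\begin{equation}\label{eq:zero}
AN_kB=0\ \text{ for all }k
\end{equation}
for some $A\in\R^{s\times n}$ of rank $s$ and $B\in\R^{n\times t}$ of rank $t$.
For one direction, compare the coefficients of $\Psi_{n^2+k}$ in eq.~\eqref{eq:overlap}.
For the other, take $A'=A$ and $B'=B$.
Zero blocks of this kind also serve as obstructions in ref.~\cite{cgls}.

Let $N$ list the $E_{ij}$ with $i+j>n$.
If $s+t\le n$, eq.~\eqref{eq:zero} is satisfied by selecting the first $s$ rows and the first $t$ columns.
If $s+t>n$, then $s,t\ge1$, the matrix $A$ has a non-zero column of index $i\ge s$, and $B$ has a non-zero row of index $j\ge t$.
Then $AE_{ij}B\ne0$, so eq.~\eqref{eq:zero} fails.

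By Lemma~\ref{lem:overlap}, a pair $(r_{\ell-1},r_\ell)$ with entries at most $2n$ therefore occurs in a representation of $f^N$ if and only if both entries are at least $n$ and their sum is at least $3n$.
Each of the $n+1$ pairs with sum $3n$ is minimal among the pairs that occur, and so it is part of a minimal rank vector. \hfill$\square$

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Theorem~\ref{thm:hard} concerns rank and border rank for a fixed crossed table.
The rank problem is in $\exists\R$, since we may assume $r\le|S|p^d$, and eq.~\eqref{eq:ansatz} is then a polynomial system of polynomial size.

For hardness we use a result of Schaefer \cite{schaefer}: it is $\exists\R$-complete to decide whether a family of polynomials $g_k(y)$ of degree at most two, with rational coefficients, has a common real zero in the closed unit ball.
We first turn this into a bilinear feasibility problem, of the kind studied in ref.~\cite{hl}.

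Consider the quadratic forms $y_0^2g_k(y/y_0)$ and $\|y\|^2+z^2-y_0^2$ in the variable $a=(y_0,y,z)\in\R^n$.
The last form forces $y_0\ne0$ at any non-zero common zero.
Such a zero therefore exists exactly when the original system is solvable in the ball.
Let $N$ list the matrices of these forms together with all $E_{ij}-E_{ji}$.
For non-zero $a$ and $b$, the equations $a^\top(E_{ij}-E_{ji})b=0$ say that $a$ and $b$ are parallel.
Hence the original system is solvable in the ball if and only if
\begin{equation}\label{eq:bilinear}
\text{there are }a,b\in\R^n\setminus\{0\}\text{ with }a^\top N_kb=0\text{ for all }k.
\end{equation}

Take the law $f^N$ of eq.~\eqref{eq:gadget}, with $p=n^2+m$, and put $r=2n-1$.
Since $S$ is fixed, this instance has polynomial size.
If \eqref{eq:bilinear} holds, then $\rank_S(f^N)\le r$, by eq.~\eqref{eq:zero} and Lemma~\ref{lem:overlap} with $s=t=1$.

Conversely, suppose that $\brank_S(f^N)\le r$, and let $f^{(\nu)}\in\T_r(S)$ converge to $f^N$.
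Then $P_\nu=P_{f^{(\nu)}}$ and $Q_\nu=Q_{f^{(\nu)}}$ converge to $P$ and $Q$.
Conciseness is an open condition, so Lemma~\ref{lem:overlap} applies for large $\nu$.
It gives unit vectors such that the functions $a_\nu^\top P_\nu b_\nu$ and $(a'_\nu)^\top Q_\nu b'_\nu$ are linearly dependent.
Passing to a convergent subsequence, we obtain unit vectors such that $a^\top Zb$ and $(a')^\top Qb'$ are linearly dependent.
The entries of $Z$ are independent, so $a^\top Zb\ne0$.
Thus $(a')^\top Qb'$ is a multiple of $a^\top Zb$ and involves none of the $\Psi_{n^2+k}$.
This means that $(a')^\top N_kb'=0$ for all $k$, which is \eqref{eq:bilinear}.

So $\rank_S(f^N)\le r$ and $\brank_S(f^N)\le r$ are both equivalent to \eqref{eq:bilinear}.
Finally, a multiplicative estimate of the distance to $\T_r(S)$ decides whether that distance is zero. \hfill$\square$

\section{Proof of Theorems \ref{thm:chains} and \ref{thm:harmonic}}\label{app:chains}

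These theorems place the tables $S^L$ and $\bar S^L$ in the classification and separate them on the harmonic chain.
In both tables, a type that occurs in the window of row $k$ occurs in no other row.

\emph{The table $S^L$.}
At an inner bond $\ell$, assign all rows $k>\ell+L$ to a vertex called \emph{before}, all rows $k\le\ell-L$ to a vertex called \emph{after}, and each remaining row to a vertex of its own.
Regard the initial vertex as \emph{before} and the final vertex as \emph{after}.
Type $1$ then leads from \emph{before} to \emph{before}, and type $2L+3$ from \emph{after} to \emph{after}.
The window of each row is a separate path from a vertex \emph{before} to a vertex \emph{after}.
A path between the two ends runs through exactly one window, and so it is a row.
Hence $S^L$ is graded.
The ranks of the matrices $H_z(f)$ are the numbers listed in the theorem, so the formula follows from Theorem~\ref{thm:canonical}.

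\emph{The table $\bar S^L$.}
For $d\ge2L+3$, rows $1$ and $d$ share the merged type at mode $L+2$.
One of their splices has two windows and the other has none, so they form a crossing.

The class $\T_r(\bar S^L)$ is contained in the closed set $\T_r(S^L)$, which gives the first inequality in eq.~\eqref{eq:compare}.
The second is immediate.
For the third, start from a representation for $S^L$ and take two copies of each inner bond space.
Let the merged core act as the core of type $1$ on the first copy and as the core of type $2L+3$ on the second, using zero for a type that does not occur.
Let each window read from the first copy and write to the second.
This represents the same law and proves Theorem~\ref{thm:chains}.

\emph{The harmonic chain: approximation.}
Let $e_0,\dots,e_q$ be the standard basis of $\R^{q+1}$, and put
\[
a_j=\sum_{s=1}^q\theta_s^{-j}e_s,\qquad b_j=\sum_{s=1}^q\theta_s^{j}e_s,\qquad
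\phi_\ell=e_0+\sum_{j\le\ell}x_ja_j,\qquad\chi_\ell=e_0+\sum_{j>\ell}x_jb_j.
\]
If the window of row $k$ is $\{\ell+1,\dots,\ell'\}$, then $f_k=y+\sum_{j=\ell+1}^{\ell'}c_jx_j+y'$ for some constants $c_j$, where
\[
y=\sum_s\gamma_s\theta_s^k(\phi_\ell)_s,\qquad y'=\sum_s\gamma_s\theta_s^{-k}(\chi_{\ell'})_s .
\]
Equivalently,
\[
f_k=(1,y)\prod_{j=\ell+1}^{\ell'}\begin{pmatrix}1&c_jx_j\\0&1\end{pmatrix}\begin{pmatrix}y'\\1\end{pmatrix}.
\]
The two outer vectors are linear images of $\phi_\ell$ and $\chi_{\ell'}$.
So $f_k=\phi_\ell^\top W_{\ell+1}\cdots W_{\ell'}\chi_{\ell'}$ with cores $W_j(x_j)$ of size $(q+1)\times(q+1)$, which depend on $k$.

Give the merged type of mode $j$ the core
\[
Y_j=\id+x_j(e_0a_j^\top+\varepsilon b_je_0^\top).
\]
With $D=\diag(1,\varepsilon,\dots,\varepsilon)$ we have $D^{-1}Y_jD=\id+x_j(\varepsilon e_0a_j^\top+b_je_0^\top)$ and $De_0=e_0$.
As $\varepsilon\to0$, it follows that
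\[
e_0^\top Y_1\cdots Y_\ell\to\phi_\ell^\top,\qquad D^{-1}Y_{\ell'+1}\cdots Y_d\,e_0\to\chi_{\ell'} .
\]
Use the $W_j$ as window cores, with $W_{\ell'}D^{-1}$ in place of the last one, and absorb $e_0^\top$ and $e_0$ into the cores of modes $1$ and $d$.
The resulting laws converge to $f$, so $\brank_{\bar S^L}(f)\le q+1$.

\emph{The harmonic chain: lower bounds.}
Let $q+L\le\ell\le d-q-L$.
Consider the span of the functions obtained from $f_k$, for $k=\ell+L+1,\dots,\ell+L+q$, by fixing the last $d-\ell$ modes.
It contains the constants, since $f_k$ depends on $x_k$.
It therefore contains the $q$ functions $\sum_s\gamma_s\theta_s^k(\phi_\ell)_s$.
Vandermonde matrices with distinct nodes are invertible, so it contains all entries of $\phi_\ell$.
For the same reason, and because $\ell\ge q$, these $q+1$ entries are linearly independent.
Thus $\rank_{S^L}(f)\ge q+1$, and eq.~\eqref{eq:compare} gives both equalities in Theorem~\ref{thm:harmonic}.

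Suppose now that $f\in\T_{q+1}(\bar S^L)$, and let $Y_j$ denote the merged cores of such a representation.
The span of the $q+1$ entries of $Y_1\cdots Y_\ell$ contains the space just considered.
Hence $Y_1\cdots Y_\ell=\phi_\ell^\top G_\ell$ with $G_\ell$ invertible.
The mirror argument, with the rows $k=1,\dots,q$, gives $Y_{\ell+1}\cdots Y_d=K_\ell\chi_\ell$ with $K_\ell$ invertible.

Since $d\ge2(q+L+1)$, both identities hold at the bonds $\ell=q+L$ and $\ell+2$.
By the independence of the entries of $\phi_\ell$ and of $\chi_{\ell+2}$, we obtain two expressions for the same product:
\begin{align*}
Y_{\ell+1}Y_{\ell+2}&=G_\ell^{-1}\big[\id+e_0(x_{\ell+1}a_{\ell+1}+x_{\ell+2}a_{\ell+2})^\top\big]G_{\ell+2}\\
&=K_\ell\big[\id+(x_{\ell+1}b_{\ell+1}+x_{\ell+2}b_{\ell+2})e_0^\top\big]K_{\ell+2}^{-1}.
\end{align*}
Let $M_1$ and $M_2$ be the coefficients of $x_{\ell+1}$ and $x_{\ell+2}$.
Both have rank one.
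They have the same column space by the first expression and the same row space by the second, so $M_2=\mu M_1$ for a scalar $\mu$.
The first expression now gives $a_{\ell+2}=\mu a_{\ell+1}$, so $\mu=1/\theta_1$.
The second gives $b_{\ell+2}=\mu b_{\ell+1}$, so $\mu=\theta_1$.
This contradicts $0<\theta_1<1$. \hfill$\square$

\end{document}
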